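# How Many Best Responses Does a Maximin Strategy Have? Two Phase Transitions and Exact Discretization Rates in Gaussian-Process Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study zero-sum games whose utility is drawn from a Gaussian process with a Matérn kernel of smoothness $\nu$. We ask how many best responses the opponent has against the maximin strategy, and find that this number $N$ is not monotone in $\nu$. Let $d$ be the dimension of the first player's strategy space. If $\nu<1$, then $N=1$ almost surely. If $1<\nu<2$, then, apart from boundary effects, $N=d+1$ almost surely and the maximin strategy sits at a corner of the worst-case utility. If $\nu>2$, each of the values $1,\dots,d+1$ has positive probability. We then show that, in the last two regimes, $N$ determines the cost of discretizing the game. A grid with $K$ points per axis loses utility of exact order $K^{-2d/(d+N-1)}$ in probability, and no fixed discretization of the same size achieves a better order.

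## 1 Introduction

When the utilities of a game come from a simulator, they are often modeled as a sample from a Gaussian process (GP). Marchesi, Trovò and Gatti [14] use this model to learn maximin strategies over infinite strategy spaces. They replace the strategy spaces with grids of $K$ points per axis, solve the finite game by best arm identification, and prove that the grid costs $O(1/K)$ in utility.

Their solution concept is a profile $(x^*,y^*(x^*))$, made of a maximin strategy and one best response to it. Against a fixed strategy, the best response is almost surely unique. The maximin strategy is not fixed, however, and the first player may do best exactly where her opponent is indifferent among several replies. How many best responses does $x^*$ have?

The question matters for discretization. Ties produce a corner in the worst-case utility, and missing a corner costs much more than missing a smooth peak. The kernels tested in [14] include Matérn kernels with $\nu=1.5$ and $\nu=2.5$, which turn out to lie on opposite sides of a phase transition.

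### 1.1 Original Contributions

We answer the question in all dimensions, for the squared exponential kernel and every Matérn kernel with $\nu\notin\{1,2\}$. The table summarizes the results. Its last two rows exclude the boundary effects described in Section 3.1.

| Smoothness | Number $N$ of best responses | Loss of the $K$-point grid |
|---|---|---|
| $0<\nu<1$ | $1$ almost surely | not treated |
| $1<\nu<2$ | $d+1$ almost surely | $K^{-1}$ |
| $2<\nu\le\infty$ | random, with support $\{1,\dots,d+1\}$ | $K^{-2d/(d+N-1)}$ |

The first two rows are the main contribution. There the utility has no Hessian, so the usual genericity arguments do not apply. Our main tool shows that, at most spatial scales, all near-best responses to strategies near $x^*$ fit in a bounded number of cells.

The last column replaces the upper bound of [14] with the exact order. The lower bound holds for arbitrary discretizations.

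## 2 Related Works

The closest work is [14], which gives upper bounds on the discretization error for grids and for arbitrary finite sets (its Theorems 3 and 4), but no lower bound. Bogunovic et al. [3] bound the query complexity of a related max-min problem through the information gain. Peccati and Turchi [16] compare the laws of min-max values of Gaussian matrices, and Cosson and Massoulié [5] study the mixed value. These works do not address the best responses to a pure maximin strategy in a continuous game.

More is known when there is a single player. The maximizer of a GP is unique under weak conditions [13], and Ota [15] gives sharp bounds on the diameter of the set of near-maximizers. Quadratic growth at the maximizer of a smooth GP underlies regret bounds such as [17]. For Brownian motion, Grill et al. [9] bound the expected number of near-optimal points at each scale. Our Lemma 2 is of this kind, but it needs an exponential tail for the total over all scales, because it must apply at the exceptional point $x^*$.

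For smooth semi-infinite programs, it is classical that generic problems reduce locally to finitely many nondegenerate constraints [10, 11]. Part (iii) of our Theorem 1 is a Gaussian version of this fact, and its method is standard. Still [18] obtains rates when only the inner variable is discretized. Our fractional exponents come from discretizing the outer one.

The proofs borrow Ekeland's variational principle [8], Peierls-type counting, the idea of local modification from percolation [4], and the variance method for lattice points in a randomly placed body [12].

## 3 Preliminaries

### 3.1 Games

Let $\mathcal X=[0,1]^d$, $\mathcal Y=[0,1]^q$, $\Pi=\mathcal X\times\mathcal Y$ and $D=d+q$, with $d,q\ge1$. For a continuous utility $u$, define
$$f(x)=\min_{y\in\mathcal Y}u(x,y),\qquad \mathrm{BR}(x)=\operatorname*{argmin}_{y\in\mathcal Y}u(x,y),\qquad V=\max_{x\in\mathcal X}f(x).$$
We call $f$ the *envelope*. A maximin strategy $x^*$ is a maximizer of $f$, and we set $N=|\mathrm{BR}(x^*)|$. We say that $x^*$ is *sharp* if $V-f(x)\ge c|x-x^*|$ near $x^*$ for some $c>0$.

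If $u$ is $C^1$, Danskin's theorem [6] gives
$$f(x+t)=f(x)+\min_{y\in \mathrm{BR}(x)}\nabla_xu(x,y)\cdot t+o(|t|).\tag{1}$$
We call the vectors $\nabla_xu(x,y)$ in (1) the *active gradients*. At an interior maximizer, their convex hull contains $0$. The maximizer is sharp exactly when $0$ is in the interior of the hull.

Let $\mathcal I$ be the event that $x^*$ is interior to $\mathcal X$ and no element of $\mathrm{BR}(x^*)$ is a vertex of $\mathcal Y$.

### 3.2 Gaussian Processes

The utility is a centered GP on $\mathbb R^D$ with an isotropic Matérn kernel of smoothness $\nu$ and any length-scale. We write $\nu=\infty$ for the squared exponential kernel. We use the following standard facts [1, 2, 20].

- Sample paths are locally $C^\alpha$ for all $\alpha<\nu$. If $\nu<1$, increments of $u$ at distance $r$ have variance $O(r^{2\nu})$. If $1<\nu<2$, increments of $\nabla u$ have variance $O(r^{2\nu-2})$.
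- The law of $u$ has full support in $C^j(\Pi)$ for each integer $0\le j<\nu$. If $\nu>2$, the distinct partial derivatives of order at most two at finitely many distinct points form a nondegenerate Gaussian vector.
- For $\nu<\infty$, the Cameron–Martin space $H$ is the Sobolev space $H^{\nu+D/2}(\mathbb R^D)$, with an equivalent norm. For $h\in H$ and any event $A$,
$$\mathbb P(A+h)=\mathbb E\big[\mathbf 1_A\,e^{-\langle u,h\rangle-\|h\|_H^2/2}\big],\tag{2}$$
where $\langle u,h\rangle\sim\mathcal N(0,\|h\|_H^2)$ is linear in $h$.

## 4 The Number of Best Responses

**Theorem 1.** *Let $\nu\in(0,\infty]\setminus\{1,2\}$. The maximin strategy is almost surely unique, and $\mathbb P(\mathcal I)>0$. Moreover:*

*(i) If $\nu<1$, then $N=1$ almost surely.*

*(ii) If $1<\nu<2$, then almost surely on $\mathcal I$ we have $N=d+1$ and $x^*$ is sharp.*

*(iii) If $\nu>2$, then $N\le d+1$ almost surely on $\mathcal I$, and $\mathbb P(\mathcal I,\,N=m)>0$ for each $m\in\{1,\dots,d+1\}$.*

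*In cases (ii) and (iii), almost surely on $\mathcal I$, there are a subspace $T\subset\mathbb R^d$ of codimension $N-1$ and a number $c_u>0$ such that*
$$c_u\,\Phi_T(x-x^*)\le V-f(x)\le c_u^{-1}\,\Phi_T(x-x^*)\quad\text{for all }x\in\mathcal X.\tag{3}$$
*Here $\Phi_T(z)=\|\mathrm{pr}_{T^\perp}z\|_2+\|\mathrm{pr}_Tz\|_2^2$, and $\mathrm{pr}$ denotes orthogonal projection.*

Intuitively, the two thresholds have different causes. At scale $r$, the utility fluctuates by about $r^\nu$. When $\nu<2$, this exceeds the curvature term $r^2$, so every scale has a chance of splitting a best response in two. The slopes of the two new branches differ by about $r^{\nu-1}$. When $\nu>1$, finer scales produce smaller slopes, so the tie survives. For $1<\nu<2$, ties are therefore created but not destroyed, and they accumulate until they use up all $d$ degrees of freedom.

Vertices must be excluded in (ii). With positive probability, $u$ is increasing in every coordinate of $y$, and then $N=1$. The requirement that $x^*$ be interior is only a convenience. If $x^*$ lies in an open face of dimension $p\ge1$, the theorem applied to that face gives the count with $p$ in place of $d$.

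The proof is in Appendices A, B and C. For (i) and (ii), we show that a game violating the claim can be repaired by a perturbation that is arbitrarily small in the uniform norm and bounded in $H$. An event that can always be left in this way has probability zero.

## 5 The Cost of Discretization

Throughout this section, $\nu\in(1,2)\cup(2,\infty]$. The proofs are in Appendix D.

### 5.1 Evenly-Spaced Grids

Let $\Gamma(K)$ be the restriction of the game to the grids with $K$ equally spaced points per axis, endpoints included. Let $\bar x_K$ be any maximin strategy of $\Gamma(K)$.

**Theorem 2.** *For every $\delta>0$ there is a constant $C$ such that, for all large $K$,*
$$\mathbb P\Big(\mathcal I,\ V-f(\bar x_K)> C\,K^{-2d/(d+N-1)}\Big)\le\delta .$$

By (3), the $\epsilon$-maximin strategies form a ridge of width about $\epsilon$ in $N-1$ directions and length about $\sqrt\epsilon$ in the others. When $1<N\le d$, rounding $x^*$ to the nearest grid point loses order $1/K$. The better rate comes from more distant grid points that happen to lie close to the ridge. For $d=2$, the three possible rates are $K^{-2}$, $K^{-4/3}$ and $K^{-1}$.

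### 5.2 Arbitrary Discretizations

**Theorem 3.** *For every $\delta>0$ there is $c>0$ such that every deterministic set $\mathcal X_n\subset\mathcal X$ of $n$ points satisfies*
$$\mathbb P\Big(\mathcal I,\ V-\max_{\mathcal X_n}f\le c\,n^{-2/(d+N-1)}\Big)\le\delta .$$

Taking $n=K^d$ shows that Theorem 2 is tight.

Let $n(\epsilon,\delta)$ be the least number of first-player strategies in a deterministic finite restriction of the game whose maximin strategy $\bar x$ satisfies $\mathbb P(V-f(\bar x)>\epsilon\mid\mathcal I)\le\delta$.

**Corollary 1.** *If $\mathbb P(N>m\mid\mathcal I)<\delta<\mathbb P(N\ge m\mid\mathcal I)$, then*
$$n(\epsilon,\delta)=\Theta\big(\epsilon^{-(d+m-1)/2}\big)\quad\text{as }\epsilon\to0,$$
*and grids attain this order. In particular, if $1<\nu<2$, then $n(\epsilon,\delta)=\Theta(\epsilon^{-d})$ for every $\delta\in(0,1)$.*

Thus, for $\nu=1.5$, the order $K\asymp1/\epsilon$ of [14] is necessary at every confidence level, given $\mathcal I$. For $\nu=2.5$, the exponent itself depends on the confidence. It rises from $d/2$ to $d$ in $d$ steps as $\delta$ decreases.

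## 6 Discussion and Future Works

The number of best responses to the maximin strategy changes regime at $\nu=1$ and $\nu=2$, and it fixes the order of the discretization error. Our proofs do not cover the two critical values. We conjecture that $\nu=1$ behaves as in (i) and $\nu=2$ as in (ii). We also leave open the exact order of the discretization error for $\nu<1$, and the law of $N$ for smooth kernels in high dimension.

## Appendix A. Omitted Proofs: Few Near-Best Responses at Most Scales

In Appendices A and B, $\nu\in(0,1)\cup(1,2)$. We write $|\cdot|$ for the maximum norm. A *dyadic* number is one of $1,\frac12,\frac14,\dots$. Unnumbered constants $C,c>0$ are deterministic and may change from line to line. Whenever we choose from a finite list, we take the first admissible item.

**Uniqueness of $x^*$.** The function $\theta\mapsto\max_x(f(x)+\theta\cdot x)$ is convex, and every maximizer is a subgradient. So the maximizer is unique for almost every $\theta$. By Fubini's theorem, there is a fixed $\theta$ for which $u+\theta\cdot x$ almost surely has a unique maximin strategy. On $\Pi$, the function $\theta\cdot x$ agrees with an element of $H$, so (2) transfers the conclusion to $u$.

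### A.1 Bumps and Ekeland points

For a finite set $P$ and $\rho>0$, let $\chi_{P,\rho}$ be a smooth function with values in $[0,1]$ that equals $1$ within distance $\rho$ of $P$ and $0$ at distance at least $2\rho$. We obtain it by mollifying an indicator function, so its derivatives of order $j$ are $O(\rho^{-j})$ uniformly in $P$. Write $\phi=\chi_{\{0\},1}$, in any dimension.

A *$(\rho,m)$-bump* is a smooth function on $\mathbb R^D$ whose support has volume $O(m\rho^D)$ and whose derivatives of each order $j\ge0$ are $O(\rho^{-j})$.

**Lemma 1.** *If $\psi_\rho$ is a $(\rho,m_\rho)$-bump for each of finitely many distinct dyadic $\rho$, with common implied constants, then $\|\sum_\rho\rho^\nu\psi_\rho\|_H^2\le C\sum_\rho m_\rho$.*

*Proof.* We have $\|\psi_\rho\|_{H^t}\le C\sqrt{m_\rho}\,\rho^{D/2-t}$ for integers $t\ge0$, hence for all $t\ge0$ by interpolation. Let $a=\nu+D/2>1$. For $\rho'\le\rho$,
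$$|\langle\rho^\nu\psi_\rho,\rho'^\nu\psi_{\rho'}\rangle_{H^a}|\le(\rho\rho')^\nu\|\psi_\rho\|_{H^{a+1}}\|\psi_{\rho'}\|_{H^{a-1}}\le C(m_\rho+m_{\rho'})\frac{\rho'}{\rho}.$$
Summing over pairs proves the claim. ∎

Fix exponents with
$$\max(\nu-1,0)<\kappa<\beta<\min(\nu,1),\qquad\gamma=\nu-\beta .$$
This is possible because $\nu<2$. Let $[\cdot]_\beta$ be the $\beta$-Hölder seminorm on $\mathcal Y$. For continuous $w:\mathcal Y\to\mathbb R$, define
$$S_w(\tau)=\{y\in\mathcal Y:\ w(y')\ge w(y)-\tau|y-y'|^\beta\ \text{ for all }y'\in\mathcal Y\}.$$
This set contains the minimizers of $w$ and increases with $\tau$. It has two further properties.

- **(E1)** $S_w(\tau)\subset S_{w+g}(\tau+[g]_\beta)$.
- **(E2)** For every $y$ there is $y'\in S_w(\tau)$ with $w(y')+\tau|y-y'|^\beta\le w(y)$.

The first is immediate. For the second, take a minimizer $y'$ of $w+\tau|\cdot-y|^\beta$ and use the triangle inequality for $|\cdot|^\beta$.

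### A.2 A counting estimate

Let $\Lambda$ be a large power of two, and put $s_j=\Lambda^{-j}$ and $\tau_j=s_j^\gamma$. For $x\in\mathcal X$, let $S_j(x)=S_{u(x,\cdot)}(2\tau_{j+1})$. Among the points of $s_j\mathbb Z^q\cap\mathcal Y$ within $s_j$ of $S_j(x)$, choose a maximal $4s_j$-separated subset $P_j(x)$. Then $S_j(x)$ lies within $5s_j$ of $P_j(x)$.

A *tree* is a sequence $\mathbf P=(P_1,\dots,P_n)$ of nonempty $4s_j$-separated sets $P_j\subset s_j\mathbb Z^q\cap\mathcal Y$ such that $P_{j+1}$ lies within $6s_j$ of $P_j$. Its *size* is $m=\sum_jm_j$, where $m_j=|P_j|$. Since the sets $S_j(x)$ decrease, $(P_j(x))_{j\le n}$ is a tree.

There are at most $(C\Lambda^q)^m$ trees of size $m$. Indeed, the sizes $m_j$ can be chosen in at most $2^m$ ways. With $a=(13\Lambda)^q$ and $m_0=1$, the set $P_j$ can then be chosen in at most $\binom{am_{j-1}}{m_j}\le(ea)^{m_j}e^{m_{j-1}}$ ways.

**Lemma 2.** *If $\Lambda$ is large enough, then for every fixed $x$, every $n$ and every $m\ge2n$,*
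$$\mathbb P\Big(\sum_{j\le n}|P_j(x)|=m\Big)\le e^{-m}.$$

*Proof.* Constants in this proof do not depend on $\Lambda$. For a tree $\mathbf P$ of size $m$, let $E_{\mathbf P}$ be the event that, for each $j$, every point of $P_j$ is within $s_j$ of $S_j(x)$. It suffices to bound $\sum_{\mathbf P}\mathbb P(E_{\mathbf P})$. We construct many translates of these events and show that they overlap little.

*Step 1: the translates.* Put $J=\lceil\Lambda^{\gamma/2}\rceil$. List $P_j$ lexicographically as $p_1,\dots,p_{m_j}$. For $i\ge2$, let $d_i$ be the distance from $p_i$ to the earlier points, and let $\rho_i\ge s_j$ be the largest dyadic number not exceeding $d_i/4$. Give $p_i$ a label $\sigma_i\in\{1/J,2/J,\dots,1\}$. Define
$$g_j=\sum_{i\ge2}\sigma_i\rho_i^\beta\chi_{\{p_i\},\rho_i},\qquad g_j'=-\sum_{\substack{\rho\text{ dyadic}\\ \rho\ge s_j}}\rho^\beta\chi_{P_j,\rho}.$$
Terms of $g_j$ with equal $\rho_i$ have non-overlapping supports. Since $\sum_\rho\rho^\beta\min(1,t/\rho)\le Ct^\beta$, both $[g_j]_\beta$ and $[g'_j]_\beta$ are at most a constant $C_0$. Set
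$$B=16(C_0+1),\qquad h_j=\tau_j(g_j+Bg'_j),\qquad h_{\mathbf P,\sigma}=\sum_{j\le n}h_j .$$
Each tree has $J^{m-n}$ labelings $\sigma$.

Extend these functions to $\mathbb R^D$ by multiplying each term of scale $\rho$ by $\chi_{\{x\},\rho}$ in the first variable. The part of $h_j$ at scale $\rho=2^ts_j$ equals $2^{-t\gamma}\rho^\nu$ times a $(\rho,m_j)$-bump. Applying Lemma 1 for each $t\ge0$ and summing over $t$ gives
$$\|h_{\mathbf P,\sigma}\|_H\le C\sqrt m.\tag{4}$$

*Step 2: each function $\tilde u$ lies in at most $C^m$ of the sets $E_{\mathbf P}+h_{\mathbf P,\sigma}$.* We count the pairs $(\mathbf P,\sigma)$ with $\tilde u-h_{\mathbf P,\sigma}\in E_{\mathbf P}$, level by level. Fix the sizes $m_1,\dots,m_n$, and suppose that the sets and labels at levels $i<j$ are given. Then $v=\tilde u(x,\cdot)-\sum_{i<j}h_i$ is known.

For any valid continuation, put $w=v-h_j$. This function differs from $(\tilde u-h_{\mathbf P,\sigma})(x,\cdot)$ by $\sum_{i>j}h_i$, whose Hölder seminorm is at most $C\tau_{j+1}$. By (E1),
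$$\text{each }p\in P_j\text{ is within }s_j\text{ of some }y_p\in S_w(\varepsilon\tau_j),\qquad\text{where }\varepsilon=C\Lambda^{-\gamma}.\tag{5}$$
We take $\Lambda$ so large that $20\varepsilon J<1$.

We first bound the number of choices for $P_j$. Consider the known set $\Sigma=S_v((C_0+1)\tau_j)$. By (E1), $y_p\in S_{w+\tau_jg_j}((C_0+1)\tau_j)$. Since $y_p$ also minimizes $g'_j$, we have $y_p\in\Sigma$.

Conversely, suppose that some $y\in\Sigma$ is at distance $t\ge2s_j$ from $P_j$, with nearest point $p$. Then $|y-y_p|\le2t$. The largest dyadic $\rho\le t/2$ shows that $g_j'(y)-g_j'(y_p)\ge(t/4)^\beta$. Therefore
$$B(t/4)^\beta-(C_0+1)(2t)^\beta\le\frac{v(y)-v(y_p)}{\tau_j}\le(C_0+1)(2t)^\beta,$$
which contradicts the choice of $B$.

So $\Sigma$ lies within $2s_j$ of $P_j$. The points of $s_j\mathbb Z^q$ within $s_j$ of $\Sigma$ thus number at most $7^qm_j$, and they include $P_j$. This leaves at most $2^{7^qm_j}$ choices for $P_j$.

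Next we show that, given $P_j$, the labels at level $j$ are determined. Let $\mu_i$ be the minimum of $w$ over the points of $\mathcal Y$ within $s_j$ of $p_i$. Let $p_l$ be an earlier point nearest to $p_i$. Since $d_i+2s_j\le10\rho_i$, property (5) gives
$$|\mu_i-\mu_l|\le10\varepsilon\tau_j\rho_i^\beta.\tag{6}$$
Suppose that two valid labelings first differ at $i$. The corresponding functions $w$ agree on the ball of radius $s_j$ around $p_l$. On the ball around $p_i$, they differ by a constant of modulus at least $\tau_j\rho_i^\beta/J$. As $20\varepsilon J<1$, they cannot both satisfy (6).

Multiplying over the levels and the choices of sizes gives at most $2^m2^{7^qm}$ pairs.

*Step 3: conclusion.* By (2), for any event $A$ and any $a>0$,
$$\mathbb P(A)\le e^{a\|h\|_H+\|h\|_H^2/2}\,\mathbb P(A+h)+e^{-a^2/2}.$$
Take $A=E_{\mathbf P}$, $h=h_{\mathbf P,\sigma}$ and $a^2=2(q+1)m\log\Lambda$. Average over $\sigma$ and sum over $\mathbf P$. By (4), Step 2 and the count of trees,
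$$\sum_{\mathbf P}\mathbb P(E_{\mathbf P})\le J^{-(m-n)}e^{Cm\sqrt{\log\Lambda}}+(C/\Lambda)^m .$$
For $m\ge2n$ we have $J^{-(m-n)}\le\Lambda^{-\gamma m/4}$. So the right side is at most $e^{-m}$ for large $\Lambda$. ∎

### A.3 Good scales

Fix such a $\Lambda$ and put $r_j=s_{j+1}$. For $z\in\Pi$, define the following seminorms, with suprema over points of $\Pi$:
$$\Omega_{r,z}(u)=\sup_{|a-b|\le r}\frac{|u(a)-u(b)|}{r^\nu(1+|a-z|/r)^\kappa}\qquad(\nu<1),$$
$$\Omega_{r,z}(u)=\sup_{a}\frac{|\nabla u(a)-\nabla u(z)|}{r^{\nu-1}(1+|a-z|/r)^\kappa}\qquad(\nu>1).$$
Given a constant $M$, a scale $r$ is *good* for $u$, with *witness* $Z\subset\Pi$, if:

- $|Z|\le M$;
- $\Omega_{r,z}(u)\le M$ for all $z\in Z$;
- $\{x^*\}\times S_{u(x^*,\cdot)}(r^\gamma)$ lies within $Mr$ of $Z$.

**Lemma 3.** *There are a constant $M$ and deterministic families $\mathcal Z_n$, each of at most $e^{Cn}$ sequences $(Z_1,\dots,Z_n)$, with the following property. With probability tending to one as $n\to\infty$, there is a sequence in $\mathcal Z_n$ such that $r_j$ is good with witness $Z_j$ for at least $3n/4$ indices $j\le n$.*

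*Proof.* Fix $\alpha\in(\beta,\min(\nu,1))$. With probability tending to one, the $\alpha$-Hölder constant of $u$ on $\Pi$ is at most $n$. In that case
$$[u(x,\cdot)-u(x',\cdot)]_\beta\le2n|x-x'|^{\alpha-\beta}.$$
So there is a deterministic net of $\mathcal X$ with at most $e^{Cn}$ points, whose point $x_0$ nearest to $x^*$ satisfies $|x_0-x^*|\le r_n$ and $[u(x_0,\cdot)-u(x^*,\cdot)]_\beta\le r_n^\gamma$. By (E1), $S_{u(x^*,\cdot)}(r_j^\gamma)\subset S_j(x_0)$ for $j\le n$. Hence $Z_j=\{x_0\}\times P_j(x_0)$ satisfies the third condition if $M\ge5\Lambda$.

By Lemma 2 and a union bound, with probability tending to one, the trees of all net points have size at most $Cn$. Let $\mathcal Z_n$ consist of all sequences $(\{x_0\}\times P_j)_j$, where $x_0$ is in the net and $\mathbf P$ is a tree of at most this size. There are at most $e^{Cn}$ ways to choose such a sequence together with points $z_j\in Z_j$. Fix one choice, and consider the seminorm $W=\sum_{j\le n}\Omega_{r_j,z_j}$.

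Dudley's entropy bound [7] controls the expected supremum of the numerator of $\Omega_{r,z}$ over $|a-z|\le2^tr$. It is at most $Cr^\nu\sqrt{t+1}$ if $\nu<1$, and at most $C(2^tr)^{\nu-1}$ if $\nu>1$. Summing over $t\ge0$ with weights $2^{-t\kappa}$ gives $\mathbb EW(u)\le Cn$.

For $h\in H$, let $\omega_i$ be the modulus of continuity at distance $2^{-i}$ of $2^{i\nu}h$ if $\nu<1$, or of $2^{i(\nu-1)}\nabla h$ if $\nu>1$. The Besov embedding $H^{\nu+D/2}\subset B^\nu_{\infty,2}$ [19] gives $\sum_{i\ge0}\omega_i^2\le C\|h\|_H^2$. Also,
$$\Omega_{2^{-i},z}(h)\le\omega_i\quad(\nu<1),\qquad \Omega_{2^{-i},z}(h)\le C\sum_{t=0}^i2^{-t(\kappa-\nu+1)}\omega_{i-t}\quad(\nu>1).$$
Thus $W(h)\le C\sqrt n\|h\|_H$. Gaussian concentration now gives $\mathbb P(W(u)>Cn+tn)\le e^{-ct^2n}$.

Take $t$ large and apply a union bound over the $e^{Cn}$ choices. With probability tending to one,
$$\sum_{j\le n}\Big(|Z_j|+\max_{z\in Z_j}\Omega_{r_j,z}(u)\Big)\le Cn$$
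for all sequences in $\mathcal Z_n$. For large $M$, at most $n/4$ terms exceed $M$. ∎

From now on $M$ is fixed. For a scale $r$ and $A\ge1$, define the set of near-best responses
$$R_A(u)=\{y\in\mathcal Y:\ u(x,y)\le f(x)+Ar^\nu\text{ for some }x\in\mathcal X\text{ with }|x-x^*|\le Ar\}.$$

**Lemma 4.** *If $r$ is good with witness $Z$, then $\{x^*\}\times R_A(u)$ lies within $C_Ar$ of $Z$, where $C_A$ does not depend on $u$ or $r$.*

*Proof.* Take $y\in R_A(u)$, with its point $x$. Apply (E2) to $u(x^*,\cdot)$ with $\tau=r^\gamma$ to obtain $y'$, and put $t=|y-y'|/r$. Since $u(x,y)\le u(x,y')+Ar^\nu$,
$$r^\nu t^\beta\le Ar^\nu+\big[u(x^*,y)-u(x,y)\big]-\big[u(x^*,y')-u(x,y')\big].$$
Some $z\in Z$ is within $Mr$ of $(x^*,y')$, and $\Omega_{r,z}(u)\le M$. If $\nu<1$, we split the segment from $x$ to $x^*$ into $\lceil A\rceil$ steps. If $\nu>1$, we integrate $\nabla_xu(\cdot,y)-\nabla_xu(\cdot,y')$ along it. In both cases the right side is at most $Cr^\nu(1+t)^\kappa$, with $C$ depending on $A$. Since $\kappa<\beta$, this bounds $t$. ∎

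## Appendix B. Omitted Proofs for Rough Kernels

### B.1 Local modification

We consider utilities that are continuous, and $C^1$ if $\nu>1$.

**Lemma 5.** *Let $E$ be a measurable set of utilities with a unique maximin strategy, such that membership in $E$ depends only on $f$ and $\mathrm{BR}$. Let $\mathcal F$ be a finite family of smooth functions $\Psi(\xi,\eta)$ on $\mathbb R^d\times\mathbb R^q$ that are bounded, have bounded derivatives of each order, and vanish for large $|\xi|$.*

*Suppose that there is $r_0>0$ with the following property. Whenever $u\in E$ and $r\le r_0$ is good for $u$, there are $\Psi\in\mathcal F$ and $\bar z\in r\mathbb Z^D$ within $r$ of $\{x^*\}\times\mathrm{BR}(x^*)$ such that*
$$u+r^\nu\Psi\big((\cdot-\bar z)/r\big)\tag{7}$$
*has a strictly larger maximin value than $u$ and is not in $E$. Then $\mathbb P(E)=0$.*

*Proof.* Choose $A\ge1$ such that every $\Psi\in\mathcal F$ satisfies $|\Psi|<A/2$ and vanishes for $|\xi|\ge A-1$.

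*Step 1: localization.* Let $Q$ be the set of points of $r\mathbb Z^q$ within $r$ of $R_A(u)$, and put
$$h_u(x,y)=r^\nu\,\Psi\big(((x,y)-\bar z)/r\big)\,\chi_{Q,r}(y).$$
The cutoff equals $1$ on $R_A(u)$. For $|x-x^*|\le Ar$, no $y\notin R_A(u)$ is a best response to $x$, either in (7) or in $u+h_u$. For other $x$, both games equal $u$. So the two games have the same envelope and best responses. Consequently $u+h_u\notin E$, and its maximin strategies are within $Ar$ of $x^*$.

By Lemma 4, $r^{-\nu}h_u$ is an $(r,1)$-bump. Given $r$ and the witness, it belongs to a deterministic list of at most $C$ such bumps.

*Step 2: at a fixed scale, $u\mapsto u+h_u$ is at most $C$-to-one.* Suppose that $u+h_u=u'+h_{u'}$. Then $\|u-u'\|_\infty\le Ar^\nu$, and the maximin strategies of $u$ and $u'$ are within $2Ar$ of each other. Hence $R_A(u')\subset R_{3A}(u)$. By Lemma 4 applied to $u$, there are at most $C$ possible triples $(\Psi,\bar z,Q)$ for $u'$.

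*Step 3: the density in (2) is bounded below at most scales.* Choose a sequence in $\mathcal Z_n$. For each $j$, let $h_j$ be zero or, if $|Z_j|\le M$, one of the perturbations listed for $(r_j,Z_j)$. Also choose signs. There are at most $e^{Cn}$ choices in total.

By Lemma 1, $\langle u,\sum_j\pm h_j\rangle$ has variance at most $Cn$. A union bound shows that, with probability tending to one, $\sum_j|\langle u,h_j\rangle|\le Cn$ for all choices.

*Step 4: conclusion.* Fix $\varepsilon>0$. In $C(\Pi)$, choose a compact set $\mathcal K\subset E$ and an open set $O\supset E$ with $\mathbb P(O\setminus\mathcal K)<\varepsilon$. For $u\in\mathcal K$, call an index $j$ *usable* if:

- $r_j\le r_0$ is good for $u$;
- $Ar_j^\nu<\operatorname{dist}(\mathcal K,O^c)$;
- the perturbation at scale $r_j$ satisfies $|\langle u,h_u\rangle|\le C$.

By Lemma 3 and Step 3, for a suitable $C$ independent of $\varepsilon$, at least $n/2$ indices $j\le n$ are usable, outside an event whose probability tends to zero. Hence some $j$ is usable on a set $G\subset\mathcal K$ with $\mathbb P(G)\ge\mathbb P(\mathcal K)/3$.

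At this scale $h_u$ takes finitely many values $h$. The sets $(G\cap\{h_u=h\})+h$ lie in $O\setminus E$, and by Step 2 they overlap at most $C$ times. By (2),
$$c\,\mathbb P(G)\le\sum_h\mathbb P\big((G\cap\{h_u=h\})+h\big)\le C\varepsilon .$$
The constants do not depend on $\varepsilon$, so $\mathbb P(E)=0$. ∎

In both applications we pick $y_0\in\mathrm{BR}(x^*)$, round $(x^*,y_0)$ to $\bar z\in r\mathbb Z^D$, and rescale:
$$U(\xi,\eta)=r^{-\nu}\big(u(\bar z+r(\xi,\eta))-V\big),\qquad F(\xi)=\min_\eta U(\xi,\eta).$$
The variables range over the rescaled strategy spaces. The point $(x^*,y_0)$ becomes $(\xi^*,\eta_0)$, which has norm at most $1$. We have $F\le0=F(\xi^*)$, and (7) becomes $U+\Psi$.

### B.2 Proof of Theorem 1(i)

For $\rho>0$, let $E$ be the event that $x^*$ is unique and $\operatorname{diam}\mathrm{BR}(x^*)\ge\rho$. It suffices to prove that $\mathbb P(E)=0$.

Let $r$ be good. A best response to any $\xi$ with $|\xi|\le2$ corresponds to a point of $R_3(u)$. Lemma 4 and the bound on $\Omega$ therefore give a constant $C_1$ such that
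$$U(\xi,\eta_0)\le C_1\quad\text{and}\quad F(\xi)\ge-C_1\qquad\text{for }|\xi|\le2 .$$

Take $\Psi=B\phi(\xi)(2-\phi(\eta))$ with $B>4C_1$. The envelope of $U+\Psi$ is at least $B$ at $\xi^*$. It is at most $C_1+B\phi(\xi)$ for $|\xi|\le2$, and at most $0$ elsewhere. So the new value lies in $[B,B+C_1]$, and every new maximizer $\xi$ satisfies $B\phi(\xi)\ge B-C_1$.

Against such a $\xi$, any reply with $|\eta|\ge2$ gives utility at least $-C_1+2(B-C_1)>B+C_1$. So, in the original coordinates, the new set of best responses has diameter at most $4r$. Lemma 5 applies with $r_0<\rho/4$. ∎

### B.3 Proof of Theorem 1(ii)

*No strategy has $d+2$ best responses.* Take disjoint closed rational boxes $Y_0,\dots,Y_{d+1}\subset\mathcal Y$. The map
$$x\mapsto\Big(\min_{Y_i}u(x,\cdot)-\min_{Y_0}u(x,\cdot)\Big)_{i=1}^{d+1}$$
is Lipschitz from $\mathcal X$ to $\mathbb R^{d+1}$, so its image is Lebesgue-null. By adding to $u$ an element of $H$ that is constant on each $\mathcal X\times Y_i$, we can translate the image by any vector. By Fubini's theorem and (2), the image almost surely misses $0$. There are countably many choices of boxes, which proves the claim.

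A sharp interior maximizer has at least $d+1$ best responses, by (1). If it is the unique maximizer, it also satisfies (3) with $T=\{0\}$. So it remains to prove sharpness.

For $\rho>0$, let $E$ be the event that:

- $x^*$ is unique and at distance at least $\rho$ from $\partial\mathcal X$;
- each element of $\mathrm{BR}(x^*)$ has a coordinate in $[\rho,1-\rho]$;
- $x^*$ is not sharp.

Since $\mathrm{BR}(x^*)$ is compact, it suffices to show that $\mathbb P(E)=0$ for each $\rho$. We check the hypothesis of Lemma 5.

*Step 1: local estimates.* Let $u\in E$, and let $r$ be good and small compared with $\rho$. By (1) and Carathéodory's theorem, there are best responses $y_0,\dots,y_d$, possibly repeated, and convex weights $\lambda_i$ with $\sum_i\lambda_i\nabla_xu(x^*,y_i)=0$. Order them so that $\lambda_0\ge1/(d+1)$, and let $\eta_i$ be the rescaled points.

Let $e$ be a coordinate direction in which $y_0$ has its coordinate in $[\rho,1-\rho]$. Since $y_0$ is a minimizer, $\nabla_yu(x^*,y_0)$ is orthogonal to $e$. Its inner product with $y-y_0$ is nonnegative for all $y\in\mathcal Y$.

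Put $L=3(d+1)$ and $W=\{\eta:|\eta|\le10d+2\}$. By the bound on $\Omega$, the gradient $\nabla U$ varies by a bounded amount within bounded distance of each rescaled witness point. Together with Lemma 4, this gives a constant $C_1$ and a set $\mathcal G_0$ of at most $M$ vectors such that, for all $|\xi|\le2L$:

- **(a)** $U(\xi,\eta_0+5\ell e)\le U(\xi,\eta_0)+C_1$ for $\ell=1,\dots,2d$;
- **(b)** $U(\xi,\eta)\ge U(\xi,\eta_0)-C_1$ for feasible $\eta\in W$;
- **(c)** $\sum_i\lambda_iU(\xi,\eta_i)\le C_1$;
- **(d)** $\nabla_\xi U(\xi,\eta)$ is within $C_1$ of $\mathcal G_0$ if $\eta$ is a feasible point of $W$ or a best response to $\xi$.

*Step 2: the modification.* We add $2d$ wells beside $\eta_0$, with slopes in all coordinate directions, and then a tilt.

Choose an integer $\Theta$ such that the closed $3C_1$-neighborhoods of $((2d+1)M)^d$ affine hyperplanes can never cover $\{-\Theta,\dots,\Theta\}^d$. This is possible because each neighborhood contains $O(\Theta^{d-1})$ of these points. Then fix $B>3C_1+d\Theta(2L+1)$.

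Let $v_1,\dots,v_{2d}$ be the signed coordinate vectors of $\mathbb R^d$. For $\theta\in\{-\Theta,\dots,\Theta\}^d$, define
$$\omega(\xi,\eta)=-B\sum_{\ell=1}^{2d}\phi(\eta-5\ell e)(1+v_\ell\cdot\xi),\qquad \Psi=\phi(\xi/L)\,\big(3B+\theta\cdot\xi+\omega\big).$$
As $\theta$ and $e$ vary, these functions form a finite family. The cutoffs $\phi(\cdot-5\ell e)$ have disjoint supports contained in $W$.

*Step 3: the value increases, and all new maximizers satisfy $|\xi|<L$.* For $s\in[0,1]$ and $|\xi|\le2L$, let $F_s(\xi)=\min_\eta(U+s\omega)$. Choosing $\ell$ with $v_\ell\cdot\xi=|\xi|$ in (a) gives
$$F_s(\xi)\le U(\xi,\eta_0)+C_1-sB(1+|\xi|).\tag{8}$$
If an original best response to $\xi$ lies outside $W$, then $F_s(\xi)\le F(\xi)$. Otherwise, (b) and (8) give $F_s(\xi)\le F(\xi)+2C_1-sB$. In both cases,
$$F_s\le F+2C_1,\qquad F_1\le F.\tag{9}$$

Combine (8), with weight $\lambda_0$, and the bounds $F_s(\xi)\le U(\xi,\eta_i)+2C_1$, with weights $\lambda_i$ for $i\ge1$. By (c),
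$$F_s(\xi)\le3C_1-\lambda_0sB(1+|\xi|).$$

The envelope of $U+\Psi$ is $s(3B+\theta\cdot\xi)+F_s(\xi)$, with $s=\phi(\xi/L)$. For $L\le|\xi|\le2L$ we have $\lambda_0(1+|\xi|)\ge3$, so the envelope is at most $3C_1+2dL\Theta$. For $|\xi|>2L$ it is at most $0$. At $\xi^*$ we have $\omega\ge-2B$, so it is at least $B-d\Theta$. The choice of $B$ proves the claim, for every $\theta$.

*Step 4: for some $\theta$, every new maximizer is sharp.* Let $|\xi|<L$, and let $\eta$ be a best response to $\xi$ in $U+\Psi$. There are two cases.

If all the well cutoffs vanish at $\eta$, then $U(\xi,\eta)=F_1(\xi)\le F(\xi)$ by (9). So $\eta$ is an original best response. By (d), its active gradient is within $C_1$ of $\theta+\mathcal G_0$.

Otherwise, $\psi=\phi(\eta-5\ell e)>0$ for exactly one $\ell$. By (b),
$$F_1(\xi)\ge U(\xi,\eta_0)-C_1-\psi B(1+|\xi|).$$
Comparing with (8) gives $(1-\psi)B\le2C_1$. The active gradient $\theta+\nabla_\xi U-\psi Bv_\ell$ is therefore within $3C_1$ of $\theta+\mathcal G_0-Bv_\ell$.

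Thus all active gradients are within $3C_1$ of $\theta+\mathcal G$, where
$$\mathcal G=\mathcal G_0+\{0,-Bv_1,\dots,-Bv_{2d}\}.$$
This set has at most $(2d+1)M$ elements and does not depend on $\theta$. Any $d$ of its elements lie in a hyperplane. By the choice of $\Theta$, we can pick $\theta$ so that $-\theta$ is at distance more than $3C_1$ from the convex hull of any $d$ or fewer elements of $\mathcal G$.

For this $\theta$, the origin is not a convex combination of $d$ or fewer active gradients. At a new maximizer, which is interior to $\mathcal X$, the origin does belong to the compact convex hull of all active gradients. If it were on the boundary of the hull, Carathéodory's theorem in a supporting hyperplane would represent it with at most $d$ of them. So it is in the interior, and the maximizer is sharp.

The modified game is therefore not in $E$, and Lemma 5 gives $\mathbb P(E)=0$. ∎

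## Appendix C. Omitted Proofs for Smooth Kernels

Let $\nu>2$. We use a variant of Bulinskaya's lemma (compare [1, Chapter 6]).

**Lemma 6.** *Let $J(w)$ be a continuous Gaussian vector field on an open subset of $\mathbb R^a$, nondegenerate at each point. Let $A(w)$ be a continuous family of linear maps onto $\mathbb R^a$ such that $Z(w)=A(w)J(w)$ is $C^1$. Let $Q(w,J)$ be continuous and polynomial in $J$. Suppose that, for each $w$, it is not identically zero on $\ker A(w)$. Then, almost surely, $Z(w)$ and $Q(w,J(w))$ have no common zero.*

*Proof.* Restrict $w$ to a closed cube. Outside an event of arbitrarily small probability, $Z$ has a deterministic Lipschitz constant $L$, and $Q(w,J(w))$ has a deterministic modulus of continuity $\varpi$. A common zero then gives a point of a $t$-net at which $|Z|\le Lt$ and $|Q|\le\varpi(t)$.

The first inequality has probability $O(t^a)$. Conditionally on it, the second has probability $o(1)$ as $t\to0$, uniformly on the cube. Indeed, the law of $J(w)$ given $Z(w)=z$ is continuous in $(w,z)$. For $z=0$ it is a nondegenerate Gaussian on $\ker A(w)$, where $Q\ne0$ almost everywhere. Uniformity follows by compactness. The net has $O(t^{-a})$ points, so a union bound completes the proof. ∎

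**Proof of Theorem 1(iii).** Fix relatively open faces $G$ of $\mathcal X$ and $F_0,\dots,F_k$ of $\mathcal Y$. Take as unknowns a point $x\in G$, distinct points $y_i\in F_i$, and positive convex weights $\lambda_i$. Consider the system
$$u(x,y_i)=u(x,y_0)\ \ (i\ge1),\qquad\nabla_{F_i}u(x,y_i)=0\ \ (i\ge0),\qquad\sum_i\lambda_i\nabla_Gu(x,y_i)=0.\tag{10}$$
It has as many equations as unknowns. The equations are independent linear conditions on the vector $J$ of derivatives of order at most two at the points $(x,y_i)$, so Lemma 6 applies. By (1), every maximin strategy solves one of these countably many systems.

*Uniqueness.* Apply Lemma 6 to two such systems together, with $x\ne x'$ and $Q=u(x,y_0)-u(x',y_0')$.

*Local structure.* Suppose that $x^*$ is interior. Choose best responses solving (10) with $k$ minimal. The gradients $a_i=\nabla_xu(x^*,y_i)$ are then affinely independent. Hence $k\le d$, and $T=\{a_0,\dots,a_k\}^\perp$ has codimension $k$.

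Adjoin a further point $y'$ in a face $F'$, distinct from the $y_i$, with the equations $\nabla_{F'}u(x,y')=0$. Lemma 6 with $Q=u(x,y')-u(x,y_0)$ shows that there is no other best response. So $N=k+1$.

Lemma 6 also shows that $\det\nabla^2_{F_i}u$ and all partial derivatives in $y$ normal to $F_i$ are nonzero at $(x^*,y_i)$. By the implicit function theorem, $f=\min_ig_i$ near $x^*$, where the $g_i$ are $C^2$ and
$$\nabla g_i(x^*)=a_i,\qquad\nabla^2g_i=u_{xx}-u_{xy}u_{yy}^{-1}u_{yx}.$$
Here the $y$-derivatives are taken along $F_i$.

Put $\bar g=\sum_i\lambda_ig_i$, and let $\mathsf A$ be the matrix with rows $a_i-a_0$, $i\ge1$. Apply Lemma 6 to
$$\det\begin{pmatrix}\nabla^2\bar g&\mathsf A^\top\\ \mathsf A&0\end{pmatrix},$$
after clearing denominators. This polynomial is not identically zero under (10): take affinely independent $a_i$, $u_{xy}=0$, and identity matrices for $u_{xx}$ and $u_{yy}$. So $\nabla^2\bar g(x^*)$ is nondegenerate on $T$.

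The set $\{g_0=\dots=g_k\}$ is locally a $C^2$ manifold with tangent space $T$ at $x^*$, and $f=\bar g$ on it. Since $\nabla\bar g(x^*)=0$ and $x^*$ is a maximizer, $\nabla^2\bar g(x^*)$ is negative definite on $T$.

Write $x-x^*=t+v$, with $t\in T$ and $v\perp T$. Near $x^*$, with constants depending on $u$,
$$V-\bar g\ge c|t|^2-C|v|^2,\qquad \bar g-f\ge c\max_i|g_i-g_0|\ge\max\{0,\ c|v|-C|t|^2\}.$$
Adding a small multiple of the second inequality to the first gives the lower bound in (3) near $x^*$. The upper bound follows from Taylor's formula. Uniqueness and compactness extend both bounds to $\mathcal X$.

*Every value occurs.* Fix $0\le k\le d$. Choose affinely independent $a_0,\dots,a_k\in\mathbb R^d$ with sum zero, distinct interior points $y_0,\dots,y_k$, and an interior point $x_0$. Let
$$u_0(x,y)=w(y)+a(y)\cdot(x-x_0)-\|x-x_0\|_2^2 .$$
Here $w\ge0$ is smooth and vanishes exactly at the $y_i$, with positive definite Hessians there, and $a$ is smooth with $a(y_i)=a_i$. The unique maximin strategy of $u_0$ is $x_0$, and its best responses are the $y_i$.

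For $u$ close to $u_0$ in $C^2$, the point $x^*$ is close to $x_0$ and all its best responses are close to the $y_i$. By strict convexity, there is at most one near each $y_i$. There is at least one near each, because $0$ is at positive distance from the convex hull of any proper subset of the $a_i$. Full support gives $\mathbb P(\mathcal I,\,N=k+1)>0$.

Finally, $\mathcal I$ holds on a $C^0$-neighborhood of $u_0$. So $\mathbb P(\mathcal I)>0$ for $\nu<2$ as well. ∎

## Appendix D. Omitted Proofs for the Cost of Discretization

It suffices to work on each event $\mathcal I_k=\mathcal I\cap\{N=k+1\}$. Let $\mathfrak m$ be the product of Lebesgue measure on $\mathbb R^d$ and the uniform law on subspaces of codimension $k$.

**Lemma 7.** *On $\mathcal I_k$, the law of $(x^*,T)$ is absolutely continuous with respect to $\mathfrak m$.*

*Proof.* The envelope $f$ is defined on all of $\mathbb R^d$, and its law is invariant under rigid motions. Call $(x,T)$ a *peak* if $f(x)-f(x+z)$ is bounded above and below by positive multiples of $\Phi_T(z)$ for small $z$. The point $x$ of a peak is a strict local maximizer and determines $T$. So there are countably many peaks.

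Let $\mathcal N$ be an $\mathfrak m$-null set. Apply to $f$ an independent uniform rotation and an independent Gaussian translation. Each peak lands in $\mathcal N$ with probability zero, and the moved function has the same law as $f$. Hence $f$ almost surely has no peak in $\mathcal N$. By (3), $(x^*,T)$ is a peak on $\mathcal I_k$. ∎

Consequently, $\mathbb P(\mathcal I_k,\,(x^*,T)\in\mathcal B)$ tends to zero with $\mathfrak m(\mathcal B)$, uniformly over sets $\mathcal B$. Also, outside an event of arbitrarily small probability, the number $c_u$ in (3) exceeds a deterministic positive constant.

**Proof of Theorem 2.** Let $\Delta=1/(K-1)$ be the mesh. For $\epsilon>0$, put $A_T=\epsilon\,\mathrm{pr}_{T^\perp}+\sqrt\epsilon\,\mathrm{pr}_T$, so that $\det A_T=\epsilon^{(d+k)/2}$. Let $\zeta$ be a smooth probability density supported in the Euclidean unit ball, and define
$$W_T(x)=\frac{\Delta^d}{\det A_T}\sum_{v\in\mathbb Z^d}\zeta\big(A_T^{-1}(\Delta v-x)\big).$$
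If $W_T(x)>0$, then some $x'\in\Delta\mathbb Z^d$ satisfies $\Phi_T(x'-x)\le2\epsilon$.

The function $W_T$ is periodic and has mean $1$ on $\mathcal X$. By Chebyshev's inequality and Parseval's identity,
$$\operatorname{vol}\{x\in\mathcal X:W_T(x)=0\}\le\sum_{v\ne0}|\hat\zeta(A_Tv/\Delta)|^2\le C\sum_{v\ne0}\big(1+\|A_Tv\|_2/\Delta\big)^{-d-1}.$$
After averaging over $T$, the last summand becomes a radial nonincreasing function of $v$. A centered ball of any radius $R>0$ contains at most $CR^d$ nonzero integer points. So the sum of such a function is at most $C$ times its integral, which gives
$$\mathfrak m\{(x,T):x\in\mathcal X,\ W_T(x)=0\}\le C\Delta^d\epsilon^{-(d+k)/2}.$$

Take $\epsilon=L\Delta^{2d/(d+k)}$, with $L$ a large constant. By Lemma 7, outside an event of small probability, some lattice point $x'$ satisfies $\Phi_T(x'-x^*)\le2\epsilon$. Since $x^*$ is interior, the probability that $x'$ falls outside $\mathcal X$ tends to zero as $K\to\infty$. By (3), $V-f(x')\le2\epsilon/c_u$.

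It remains to account for the second player's grid. Let $f_K\ge f$ be the envelope over that grid. Since $u$ is Lipschitz, $\|f_K-f\|_\infty=O(\Delta)$, with an almost surely finite constant. If $\nu>2$, this improves to $O(\Delta^2)$: round a best response within its own face, along which the gradient vanishes. Since $\bar x_K$ maximizes $f_K$ on the grid,
$$V-f(\bar x_K)\le V-f(x')+\|f_K-f\|_\infty .$$
The exponent $2d/(d+k)$ equals $1$ if $\nu<2$, by Theorem 1(ii), and it is always at most $2$. This proves the theorem. ∎

**Proof of Theorem 3.** The set $\{z:\Phi_T(z)\le\epsilon\}$ has volume at most $C\epsilon^{(d+k)/2}$. Therefore
$$\mathfrak m\Big\{(x,T):\min_{x'\in\mathcal X_n}\Phi_T(x'-x)\le\varepsilon\, n^{-2/(d+k)}\Big\}\le C\varepsilon^{(d+k)/2}.$$
This is small for small $\varepsilon$, uniformly in $n$ and $\mathcal X_n$. Lemma 7 and the lower bound in (3) complete the proof. ∎

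**Proof of Corollary 1.** For the upper bound, take a grid with $K^d\ge C\epsilon^{-(d+m-1)/2}$, where $C$ is large. By Theorem 2, its loss is at most $\epsilon$ on $\mathcal I\cap\{N\le m\}$, except with conditional probability at most $\delta-\mathbb P(N>m\mid\mathcal I)$.

For the lower bound, suppose that $n\le c\,\epsilon^{-(d+m-1)/2}$, where $c$ is small. By Theorem 3, every one of the $n$ strategies loses more than $\epsilon$ on $\mathcal I\cap\{N\ge m\}$, except with conditional probability less than $\mathbb P(N\ge m\mid\mathcal I)-\delta$. So the conditional probability of failure exceeds $\delta$. ∎
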